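# Contractibility of weakly efficient sets with attraction and repulsion characterizes ellipsoids and parallelotopes

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility is to be located, without constraint, in a real normed space of finite dimension at least two, near some demand points and far from others. For a Euclidean norm, Jourani, Michelot and Ndiaye proved that the efficient sets of this nonconvex problem are convex, and they asked about other norms. We prove that the weakly efficient set is contractible for all nonempty compact sets of attracting and repulsive points if and only if the unit ball is an ellipsoid or a parallelotope. For the efficient and strictly efficient sets, only ellipsoids remain. Neither smoothness nor strict convexity is assumed. Every other norm admits a finite demand whose three efficient sets retract onto a sphere. The proof rests on a rigidity theorem for bisectors. In the plane, connectedness of all weakly efficient sets with one repulsive point already forces an ellipse or a parallelogram. For the rectilinear plane and a finite demand, we describe the weakly efficient set explicitly and compute it in linear time.

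**Keywords** Continuous location · Attraction and repulsion · Topology of efficient sets · Bisectors · Ellipsoids and parallelotopes

## 1 Introduction

When the users of a facility disagree about where it should be, a first task is to describe the sites that cannot be improved for all of them at once. If every user wants the facility nearby, the answer is well understood. It is the convex hull of the demand for the Euclidean norm (Kuhn 1967) and for strictly convex norms in the plane (Thisse et al. 1984). Durier and Michelot (1986) treat arbitrary norms. For planar descriptions and algorithms, see Rodríguez-Chía and Puerto (2002), Puerto and Rodríguez-Chía (2008) and Alzorba et al. (2017).

A basic structural question is whether an efficient set is connected, or even contractible. The answer tells whether one can pass continuously from one compromise to another, and whether the set can have holes. The classical theorems on this question rely on convexity or quasiconvexity (Peleg 1972; Warburton 1983; Luc 1989). They cease to apply when some users want the facility far away.

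Jourani et al. (2009) discovered that, for a Euclidean norm, the unconstrained efficient sets nevertheless remain convex under repulsion. For other norms they obtained necessary conditions for efficiency. They identified the behavior of bisectors as the obstacle to going further, and left the $\ell_p$ and polyhedral cases open.

In this paper we determine, among all norms in finite dimension $n\ge2$, those for which the topological content of their theorem survives. The unconstrained weakly efficient set is always contractible exactly when the unit ball is an ellipsoid or a parallelotope. Among the spaces $\ell_p^n$, this leaves $p=2$, $p=\infty$ and the rectilinear plane. For any other norm, no hull construction that produces convex, star-shaped or merely contractible sets can describe efficiency. In the plane, the same two norms are the only ones with always connected weakly efficient sets, even when there is a single repulsive point.

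The reason lies in a property of bisectors. In both exceptional geometries, two sites in general position can be pulled apart while their bisector stays fixed. We show that no other norm allows this, even to first order. Placing attracting points on one side of a rigid bisector and repulsive points on the other then creates a hole around one of its sites.

Earlier characterizations by bisectors, such as flatness (Mann 1935) or homogeneity (James 1945), single out the Euclidean norm; see also Martini and Swanepoel (2004) and Cabello Sánchez and Gordillo-Merino (2019). Durier (1987) characterizes inner products through efficient sets with attraction only. Our condition leaves the direction in which the sites move unknown, and most of the work concerns unit spheres that contain segments. Ellipses and parallelograms also occur together in the theorem of Grünbaum (1958) on extension of nonexpansive maps, which we do not use.

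Section 2 fixes the notation and states the main theorems. Section 3 constructs holes from rigid bisectors, and Sect. 4 proves the rigidity theorem. Parallelotopes are treated in Sect. 5 and connectedness in the plane in Sect. 6. Section 7 concludes.

## 2 Notations, definitions and main results

Let $(X,\gamma)$ be a real normed space of finite dimension $n\ge2$, with closed unit ball $B$ and unit sphere $S$.

### 2.1 Efficient sets

A *demand* is a pair $(A^+,A^-)$ of nonempty compact sets, whose points are called attracting and repulsive respectively.

**Definition 2.1** A point $y\ne x$ *dominates* $x$ if
$$\gamma(y-a)\le\gamma(x-a)\quad\forall a\in A^+,\qquad \gamma(y-b)\ge\gamma(x-b)\quad\forall b\in A^-.$$
Dominance is *strict* if some inequality is strict, and *strong* if all are. The points that are not dominated, not strictly dominated and not strongly dominated form, respectively, the *strictly efficient* set $SE(A^+,A^-)$, the *efficient* set $E(A^+,A^-)$ and the *weakly efficient* set $WE(A^+,A^-)$.

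We omit the demand when it is clear. One always has $A^+\subset SE\subset E\subset WE$. If $B$ is an ellipsoid, the three efficient sets are convex (Jourani et al. 2009, Corollaries 4.1 and 4.4).

**Theorem 2.1** *The following statements are equivalent:*

(i) *$WE(A^+,A^-)$ is contractible for every demand;*

(ii) *$WE(A^+,A^-)$ is contractible for every demand made of two disjoint finite sets;*

(iii) *$B$ is an ellipsoid or a parallelotope.*

*If $WE$ is replaced by $E$ or by $SE$, each of* (i) *and* (ii) *holds if and only if $B$ is an ellipsoid.*

**Theorem 2.2** *For $n=2$, the following statements are equivalent:*

(i) *$WE(A^+,A^-)$ is connected for every demand;*

(ii) *$WE(A^+,\{b\})$ is connected for every nonempty finite $A^+$ and every $b\notin A^+$;*

(iii) *$B$ is an ellipse or a parallelogram.*

### 2.2 Subgradients

For $q\neq0$, the subdifferential $\partial\gamma(q)$ consists of the linear forms $f\le\gamma$ with $f(q)=\gamma(q)$. It depends only on the ray through $q$, and its graph is closed. The directional derivative satisfies
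$$\gamma'(q;z)=\max_{f\in\partial\gamma(q)}f(z)=\lim_{t\to+\infty}[\gamma(z+tq)-t\gamma(q)].\tag{2.1}$$
For $p,q\in S$,
$$\gamma'(q;p)=1\iff\partial\gamma(p)\cap\partial\gamma(q)\ne\emptyset\iff[p,q]\subset S.\tag{2.2}$$

We call $q$ *smooth* if $\partial\gamma(q)$ has a single element, denoted by $J_q$. Almost every point is smooth, $J$ is continuous on the set of smooth points, and $\partial\gamma(q)$ is the closed convex hull of the limits of $J_{q'}$ as $q'\to q$ (Rockafellar 1970, Theorems 25.5 and 25.6). Hence, if a set $D\subset S$ of smooth points is dense in $S$ near $q$, then
$$\gamma'(q;z)=\limsup_{D\ni q'\to q}J_{q'}(z).\tag{2.3}$$

We set
$$T(q):=\{z:\gamma'(q;-z)=-\gamma'(q;z)\}.$$
This is the linear subspace on which all the elements of $\partial\gamma(q)$ agree. It contains $q$, and $\gamma'(q;z+\tau)=\gamma'(q;z)+\gamma'(q;\tau)$ for $\tau\in T(q)$.

### 2.3 Caps and even vectors

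For $v\ne0$, define the *cap*
$$U_v:=\{q\in S:f(v)>0\ \ \forall f\in\partial\gamma(q)\}=\{q\in S:\exists\lambda>0,\ \gamma(q-\lambda v)<1\}.$$
In the notation of Durier and Michelot (1986), $U_v=S\cap\mathrm{int}(Q_{-v})$. The condition $q\in U_v$ is open in $(q,v)$.

Let $\pi_v:X\to X/\mathbb Rv$ be the quotient map. A line parallel to $v$ that meets $\mathrm{int}(B)$ cuts $S$ in exactly two points, one in $U_v$ and one in $-U_v$. Thus $U_v$ is the graph of a concave function over the open symmetric convex set $\pi_v(\mathrm{int}(B))$.

Define an involution $\rho_v$ of $U_v$ by $\pi_v(\rho_vq)=-\pi_v(q)$. Equivalently, for $q\in U_v$,
$$\rho_vq\ \text{ is the unique } q'\in S \text{ such that } q+q' \text{ is a positive multiple of } v.\tag{2.4}$$
The point $\rho_vq$ depends continuously on $(q,v)$.

Let $U_v^0$ be the set of $q\in U_v$ such that $q$ and $\rho_vq$ are both smooth. Concave functions are differentiable almost everywhere, so $\pi_v(U_v\setminus U_v^0)$ is a null set. In particular $U_v^0$ is dense in $U_v$.

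**Definition 2.2** A vector $\xi$ is *even* for $v$ if $\gamma'(q;\xi)=\gamma'(\rho_vq;\xi)$ for every $q\in U_v$. The set of these vectors is denoted by $N(v)$.

Geometrically, evenness says that the bisector of the sites $\pm(v+t\xi)$ is stationary at $t=0$.

**Proposition 2.1**

(i) *$\xi\in N(v)$ if and only if $J_q(\xi)=J_{\rho_vq}(\xi)$ for all $q\in U_v^0$. In particular $N(v)$ is a linear subspace.*

(ii) *If $v_j\to v\ne0$, $\xi_j\in N(v_j)$ and $\xi_j\to\xi$, then $\xi\in N(v)$.*

*Proof* Assertion (i) follows from (2.3). For (ii), let $q\in U_v^0$. For large $j$ we have $q\in U_{v_j}$, so $J_q(\xi_j)=\gamma'(\rho_{v_j}q;\xi_j)$. The right-hand side tends to $J_{\rho_vq}(\xi)$ because $\rho_vq$ is smooth. □

**Definition 2.3** A vector $v\in S$ is *regular* if it is smooth and $S$ contains no nondegenerate segment parallel to $v$.

Ewald et al. (1970) proved that the directions of the segments in the boundary of a convex body in $\mathbb R^n$ form a set of $\sigma$-finite $(n-2)$-dimensional measure. Regular vectors are therefore dense in $S$.

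Let $v$ be regular and put $\Gamma_v:=S\setminus(U_v\cup-U_v)$. For $r\in\Gamma_v$, the line $r+\mathbb Rv$ meets $B$ only at $r$. By compactness,
$$q_j\in S,\quad\pi_v(q_j)\to\pi_v(r)\quad\Longrightarrow\quad q_j\to r.\tag{2.5}$$
In particular, $r$ is a limit of points of $U_v\cap\mathrm{span}(r,v)$.

## 3 Rigid bisectors and holes in the efficient sets

**Theorem 3.1** *Let $v$ be regular with $N(v)=\{0\}$. There exist a demand made of two disjoint finite sets, a decomposition $X=L\oplus M$ with $\dim M\ge2$, and $r>0$, such that*
$$(-v+L)\cap WE=\emptyset\qquad\text{and}\qquad -v+r(S\cap M)\subset SE.$$
*Consequently $SE$, $E$ and $WE$ all retract onto this sphere, and none is contractible.*

We prepare the proof with two lemmas, valid for every regular $v$. Write $\rho=\rho_v$ and set
$$\Phi(z):=\gamma(v+z)-\gamma(v-z),\qquad\Sigma:=\{\Phi=0\},$$
$$L:=\{\tau:J_q(\tau)+J_{\rho q}(\tau)=0\ \ \forall q\in U_v^0\}.$$
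Thus $\Sigma$ is the bisector of $-v$ and $v$. Taking $q=v$ shows that $L\subset H:=\ker J_v$.

For $q\in U_v$, put $z(q):=(q-\rho q)/\gamma(q+\rho q)$. Then
$$v+z(q)=\frac{2q}{\gamma(q+\rho q)},\qquad v-z(q)=\frac{2\rho q}{\gamma(q+\rho q)}.\tag{3.1}$$

**Lemma 3.1**

(i) *On every line directed by $v$, the function $\Phi$ has exactly one zero. It is negative before this zero and positive after it.*

(ii) $\Sigma=\{z(q):q\in U_v\}$.

(iii) *The sign of $\Phi$ is invariant under translation by $L$.*

*Proof* The convex function $g(t)=\gamma(z+tv)$ is coercive and, by regularity, constant on no interval. It thus decreases strictly up to some $t^*$ and increases strictly afterwards. Hence $g(t+1)-g(t-1)$ is negative for $t\le t^*-1$, positive for $t\ge t^*+1$, and strictly increasing in between. This proves (i).

If $z\in\Sigma$, then $\gamma(z)<\gamma(v+z)$. So $q=(v+z)/\gamma(v+z)$ belongs to $U_v$, and (2.4) gives $z=z(q)$. The reverse inclusion in (ii) follows from (3.1).

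By (i), $\Sigma=\{u+s(u)v:u\in H\}$ for some function $s$. The function $\Phi$ is Lipschitz. By (3.1) and the definition of $U_v$, near each point of $\Sigma$ it increases along $v$ at a rate bounded away from zero. Therefore $s$ is locally Lipschitz.

The map $\pi_v(q)\mapsto\pi_v(z(q))$ is also locally Lipschitz, so it sends null sets to null sets. Thus, for almost every $u$, the function $s$ is differentiable at $u$ and $u+s(u)v=z(q)$ with $q\in U_v^0$. Differentiating $\Phi(u+s(u)v)=0$ along $\tau\in L$ gives
$$(J_q+J_{\rho q})\big(\tau+\partial_\tau s(u)\,v\big)=0,$$
whence $\partial_\tau s(u)=0$. So $s$ is constant along $L$, which proves (iii). □

Call a pair $(x,y)$ *compatible* if $\gamma(z-y)\le\gamma(z-x)$ whenever $\Phi(z)\ge0$, and $\gamma(z-y)\ge\gamma(z-x)$ whenever $\Phi(z)\le0$. Equality then holds on $\Sigma$.

**Lemma 3.2** *If $(-v,y)$ is compatible and $y\neq-v$, then $y=v$.*

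*Proof* Put $\ell=\gamma(y+v)/2>0$ and consider the two sets of metric midpoints
$$Z=\{z:\gamma(z+v)=\gamma(z-v)=1\},\qquad Z'=\{z:\gamma(z+v)=\gamma(z-y)=\ell\}.$$
They are nonempty, bounded, and symmetric about $0$ and $(y-v)/2$ respectively.

If $z\in Z$, compatibility gives $\gamma(z-y)=1$, so $\ell\le1$. Let $z\in Z'$. The points of $(z,y]$ are strictly closer to $y$ than to $-v$, so $\Phi>0$ there. Likewise $\Phi<0$ on $(z,-v]$. Hence $\Phi(z)=0$, which gives $\gamma(z-v)=\ell$ and $\ell\ge1$.

We have obtained $\ell=1$ and $Z=Z'$. A nonempty bounded set has at most one center of symmetry, so $y=v$. □

*Proof of Theorem 3.1* Let $M$ be a complement of $L$. If $L=H$, then $\Sigma=H$, so $\gamma(tv+z)=\gamma(tv-z)$ for all $z\in\Sigma$ and $t>0$. Differentiating at $t=1$ and using (3.1) would give $v\in N(v)$. Hence $\dim M\ge2$.

Choose increasing sequences of nonempty finite sets $A_k^\pm\subset\{\pm\Phi>0\}$ whose unions are dense in these two open sets. By Lemma 3.1(iii), $v+\tau$ strongly dominates $-v+\tau$ for every $\tau\in L$ and every $k$. It remains to find $k$ and $r$ with $-v+r(S\cap M)\subset SE(A_k^+,A_k^-)$.

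Suppose there are none. For each $k$ and each $r\in(0,1/4)$, some $x=x_{r,k}\in-v+r(S\cap M)$ is then dominated by a point $y=y_{r,k}$. These points are uniformly bounded, as one sees from the inequality for a fixed $a\in A_1^+$.

We claim that $\gamma(y-x)>1/2$ for large $k$. The ball $-v+\frac34B$ lies in $\{\Phi<0\}$, so for large $k$ each of its points is within $1/8$ of $A_k^-$. Let $c$ be the point at distance $1/2$ from $x$ on the ray towards $y$, and take $b\in A_k^-$ with $\gamma(c-b)\le1/8$. Then $\gamma(x-b)\ge3/8$. By convexity, every point of $(x,c]$ is strictly closer to $b$ than $x$ is, and so cannot be $y$. This proves the claim.

Let $k\to\infty$ along a subsequence. By density and Lemma 3.1(i), we get a compatible pair $(x_r,y_r)$ with $x_r\in-v+r(S\cap M)$ and $\gamma(y_r-x_r)\ge1/2$. Compatibility is a closed condition, so Lemma 3.2 shows that $y_r\to v$ as $r\to0$. Write
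$$(x_r+v,\ y_r-v)=\varepsilon_r(\xi_r,\eta_r),\qquad \varepsilon_r>0,\quad\gamma(\xi_r)+\gamma(\eta_r)=1.$$
Along a sequence $r\to0$ we have $\varepsilon_r\to0$ and $(\xi_r,\eta_r)\to(\xi,\eta)\ne(0,0)$, with $\xi\in M$.

For $q\in U_v^0$, compatibility gives
$$\gamma(v+z(q)-\varepsilon_r\xi_r)=\gamma(v-z(q)+\varepsilon_r\eta_r).$$
Expand this to first order, and then exchange $q$ and $\rho q$. We obtain
$$J_q(\xi)+J_{\rho q}(\eta)=0,\qquad J_{\rho q}(\xi)+J_q(\eta)=0.$$
Subtraction gives $\xi-\eta\in N(v)=\{0\}$. The same equations then give $\xi\in L$. Thus $\xi=\eta\in L\cap M=\{0\}$, a contradiction.

Finally, the retraction is $-v+\tau+m\mapsto-v+rm/\gamma(m)$, for $\tau\in L$ and $m\in M\setminus\{0\}$. □

In the plane, $L=\{0\}$ and the hole is bounded. In general the subspace $L$ cannot be dispensed with. Take $X=Y\oplus_2\ell_2^2$, with $Y$ arbitrary. If $y$ strongly dominates $x$, then $y+\tau$ strongly dominates $x+\tau$ for every $\tau\in\ell_2^2$ orthogonal to the second component of $y-x$. The complement of $WE$ is then a union of lines.

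## 4 The norms with no rigid bisector

For a Euclidean norm, $v\in N(v)$. For the maximum norm and regular $v$, the vector $\xi=(\mathrm{sign}\,v_i)_i$ satisfies $J_q(\xi)=1$ on $U_v^0$, so $\xi\in N(v)$. We now show that there are no other examples.

**Theorem 4.1** *If $N(v)\ne\{0\}$ for every regular $v$, then $B$ is an ellipsoid or a parallelotope.*

The hypothesis of this theorem is in force until the end of the section.

### 4.1 The field of even vectors

**Lemma 4.1** *For regular $v$, the space $N(v)$ is a line. It is spanned by a unique vector $\xi(v)\in U_v$, and $J_v(\xi(v))=1$.*

*Proof* Let $p\in N(v)\cap S$. Suppose $p\in\Gamma_v$, and take $q_j\in U_v$ tending to $p$. By (2.5), $\rho_vq_j\to-p$. Then $\gamma'(q_j;p)\to1$ and $\gamma'(\rho_vq_j;p)\to-1$, contrary to evenness.

After a change of sign we may thus assume $p\in U_v$. Evenness gives $\gamma'(\rho_vp;p)=\gamma'(p;p)=1$, so some linear form $f\le\gamma$ equals $1$ at both $p$ and $\rho_vp$. Their midpoint then lies on $S$, and it equals $v$ by (2.4). Hence $f=J_v$ and $J_v(p)=1$. It follows that $J_v$ is injective on $N(v)$. □

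For any $w\ne0$, let $\Xi(w)$ be the set of limits of sequences $\xi(v_j)$ with $v_j$ regular and $v_j\to w/\gamma(w)$. This set is nonempty, and the graph of $\Xi$ is closed. By Proposition 2.1 and Lemma 4.1,
$$\Xi(w)\subset N(w)\cap S,\qquad\text{and}\qquad J_w=1\ \text{ on }\Xi(w)\ \text{ if $w$ is smooth}.\tag{4.1}$$
So $\Xi(v)=\{\xi(v)\}$ for regular $v$, and all the points of $\Xi(w)$ tend to $\xi(v)$ as $w\to v$.

**Lemma 4.2** *If $q\in U_w$, then $\Xi(w)\subset T(q)$.*

*Proof* Since $T(q)$ is closed and the condition $q\in U_w$ is open in $w$, it suffices to treat a regular $w=v$. Take smooth points $q_j\in S$ tending to $\rho_vq$. Put $w_j=q+q_j$ and choose $p_j\in\Xi(w_j)$. The vectors $w_j$ tend to a positive multiple of $v$, so $p_j\to\xi(v)$.

For large $j$ we have $q\in U_{w_j}$, and $\rho_{w_j}q=q_j$ by (2.4). Hence $\gamma'(q;\pm p_j)=\pm J_{q_j}(p_j)$, that is, $p_j\in T(q)$. Let $j\to\infty$. □

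Let $v$ be regular and $p=\xi(v)$. There is an open cone $W\ni v$, not containing $0$, such that $p\in U_w$ and $\Xi(w)\subset U_v$ for all $w\in W$. Applying Lemma 4.2 twice, we get
$$p'\in T(p)\quad\text{and}\quad p\in T(p')\qquad\text{for all }w\in W,\ p'\in\Xi(w).\tag{4.2}$$

The next lemma turns invariance under many involutions into constancy.

**Lemma 4.3** *Let $Y$ be a subspace and $O\subset Y\setminus\{0\}$ a cone that is open in $Y$. Let $\psi:S\to\mathbb R$ satisfy $\psi\circ\rho_w=\psi$ on $U_w$ for every $w\in O$. Then $\psi$ is constant on $U_w\cap(c+Y)$ for each $w\in O$ and $c\in X$.*

*Proof* Since $w\in Y$, the map $\pi_w$ is a homeomorphism from $U_w\cap(c+Y)$ onto a convex set. It is therefore enough to prove local constancy.

Let $q_1\in U_w\cap(c+Y)$ and $q'=\rho_wq_1$. For $q_2\in S\cap(c+Y)$ near $q_1$, the vector $w'=q_2+q'$ lies in $O$, and $q'\in U_{w'}$. By (2.4), $q_2=\rho_{w'}q'$. Hence $\psi(q_2)=\psi(q')=\psi(q_1)$. □

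### 4.2 An even vector is radial or points to a vertex

In this subsection $v$ is regular, and we write
$$p=\xi(v),\qquad h=\gamma'(p;\cdot),\qquad F=\{q\in S:J_v(q)=1\},\qquad Y=\mathrm{span}(F).$$
Note that $v,p\in F$ and $J_v\in\partial\gamma(p)$.

**Lemma 4.4**

(i) *$h=1$ on $U_v\cap Y$.*

(ii) $F\cap T(p)=\{p\}$.

(iii) *$p\in N(v+tp)$ for all $t\ge0$.*

*Proof* (i) Let $O$ be the set of points of $W$ that are positive multiples of points of $\mathrm{ri}(F)$. It is a cone, open in $Y$, with $v$ in its closure.

Let $w\in O\cap S$. Every $f\in\partial\gamma(w)$ equals $1$ on all of $F$, in particular at $v$. So $w$ is smooth and $J_w=J_v$. Take $p'\in\Xi(w)$. By (4.1), $J_v$ belongs to both $\partial\gamma(p)$ and $\partial\gamma(p')$. By (4.2), every element of $\partial\gamma(p)$ then equals $1$ at $p'$, and every element of $\partial\gamma(p')$ equals $1$ at $p$. Thus $\partial\gamma(p')=\partial\gamma(p)$.

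By (2.2), the conditions $h(q)=1$ and $\gamma'(q;p')=1$ are now equivalent on $S$. Since $p'\in N(w)$, the indicator function of $\{h=1\}$ is invariant under $\rho_w$. As $h(w)=1$, Lemma 4.3 gives $h=1$ on $U_w\cap Y$. Letting $w\to v$ proves (i).

(ii) By (i), (2.5) and continuity, $\gamma(z)=\max\{h(z),h(-z)\}$ for all $z\in Y$. If $p'\in F\cap T(p)$, then $z=p'-p$ lies in $Y$ and $h(\pm z)=\pm J_v(z)=0$. So $z=0$.

(iii) Put $w=v+tp$. Then $\gamma(w)=1+t$, so every $f\in\partial\gamma(w)$ satisfies $f(v)=1$. Thus $w$ is smooth and $J_w=J_v$. Also $p\in U_w$, because $p\in U_v$. By (4.1) and Lemma 4.2, $\Xi(w)\subset F\cap T(p)=\{p\}$. □

We will use the following elementary fact twice.

**(∗)** *Let $g_1,g_2$ be continuous convex functions on $[0,\infty)$ with positive right derivatives and $g_1(0)=g_2(0)$. If the right derivatives $g_1'(t_1)$ and $g_2'(t_2)$ agree whenever $g_1(t_1)=g_2(t_2)$, then $g_1=g_2$.*

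Indeed, the two inverse functions have the same initial value and the same right derivative.

**Lemma 4.5** *If $p\ne v$, then $T(p)=\mathbb Rp$.*

*Proof* Since $p\in U_v$, there is an open convex cone $C\ni p$, not containing $0$, such that $f(v)$ and $f(p)$ are bounded below by a positive constant for all $q\in C$ and $f\in\partial\gamma(q)$. Shrink $W$ so that, for $w\in W$ and $p'\in\Xi(w)$, we have $p'\in C$ and all these forms $f$ are positive at $w$ and at $p'$.

*Step 1.* Let $w\in W$, $p'\in\Xi(w)$ and $P=\mathrm{span}(w,p')$. We claim that, for $q_1,q_2\in C$ with $q_1-q_2\in P$,
$$\gamma(q_1)=\gamma(q_2)\quad\Longrightarrow\quad h(q_1)=h(q_2).\tag{4.3}$$

Assume first that $w$ is regular, and put $h'=\gamma'(p';\cdot)$. By Lemma 4.4(iii), $p'$ is even for every $\alpha w+\beta p'$ with $\alpha,\beta>0$. Moreover $C\cap S\subset U_{w+p'}$. For pairs $q_1,q_2$ as above, Lemma 4.3 therefore shows that
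$$\gamma(q_1)=\gamma(q_2)\quad\Longrightarrow\quad\gamma'(q_1;p')=\gamma'(q_2;p')>0.$$

If $\gamma(q_1)=\gamma(q_2)$, we can thus apply (∗) to $g_i(t)=\gamma(q_i+tp')$. Letting $t\to\infty$ in (2.1) gives $h'(q_1)=h'(q_2)$. If $\gamma(q_1)<\gamma(q_2)$, then $\gamma(q_1+tp')=\gamma(q_2)$ for some $t>0$, so $h'(q_1)+t=h'(q_2)$. In all cases, $\gamma(q_1)-\gamma(q_2)$ has the sign of $h'(q_1)-h'(q_2)$.

By (4.2), $p\in T(p')$, so the latter difference is unchanged when $tp$ is added to both points. The sign of $\gamma(q_1+tp)-\gamma(q_2+tp)$ is thus independent of $t\ge0$. Letting $t\to\infty$, we obtain
$$\gamma(q_1)<\gamma(q_2)\quad\Longrightarrow\quad h(q_1)\le h(q_2).\tag{4.4}$$

For general $w$, which we may take in $S$, choose regular $w_j\to w$ with $\xi(w_j)\to p'$. Write $q_2=q_1+\alpha w+\beta p'$, apply (4.4) to $q_1$ and $q_1+\alpha w_j+\beta\xi(w_j)$, and pass to the limit. So (4.4) holds for $(w,p')$.

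Finally, if $\gamma(q_1)=\gamma(q_2)$, apply (4.4) to $q_1$ and $q_2+\varepsilon p'$ and let $\varepsilon\downarrow0$. Exchanging the two points gives (4.3).

*Step 2.* Suppose that $T(p)$ contains a vector $\tau$ independent of $p$. Scale it so that $w=v+\tau\in W$, and choose $p'\in\Xi(w)$. By (4.2), $p'\in T(p)$. For small $\alpha\ne0$ of either sign, set
$$q_1=\alpha v+(1-h(\alpha v))p.$$
This point lies in $C\cap Y$ and satisfies $h(q_1)=1$. By Lemma 4.4(i), $\gamma(q_1)=1$.

The point $q_1-\alpha w$ tends to $p$ as $\alpha\to0$, and $\gamma$ increases strictly along $p'$ in $C$. For small $\alpha$ there is thus a real $\lambda$ such that
$$q_2:=q_1-\alpha w+\lambda p'=(1-h(\alpha v))p-\alpha\tau+\lambda p'$$
lies in $C\cap S$. By (4.3), $h(q_2)=1$. Since $q_2\in T(p)$, this means $J_v(q_2)=1$. Lemma 4.4(ii) now gives $q_2=p$, that is,
$$\lambda p'=\alpha\tau+h(\alpha v)p.$$

Using both signs of $\alpha$, we find that $p'$ is parallel to $\tau+h(v)p$ and to $\tau-h(-v)p$. Hence $h(v)=-h(-v)$. So $v\in F\cap T(p)=\{p\}$, a contradiction. □

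### 4.3 Proof of Theorem 4.1

Call a regular vector $v$ *radial* if $\xi(v)=v$. Let $\mathcal J$ be the set of all gradients $J_q$. It satisfies $\mathcal J=-\mathcal J$ and $\gamma=\sup_{f\in\mathcal J}f$.

*A radial vector gives an isometry.* This step is close to the link between homogeneous bisectors and isometric reflections in Hao and Wu (2011). Let $v$ be radial, $q_1\in U_v$ and $q_2=\rho_vq_1$. The functions $g_i(t)=\gamma(q_i+tv)$ have positive left and right derivatives for $t\ge0$. If $g_1(t_1)=g_2(t_2)$, the normalizations of the points $q_i+t_iv$ lie in $U_v$, and $\rho_v$ exchanges them by (2.4). Since $v\in N(v)$, fact (∗) gives $g_1=g_2$.

Letting $t\to\infty$ yields $J_v(q_1)=J_v(q_2)$, so $q_1+q_2=2J_v(q_1)v$. Thus $\rho_v$ is the restriction of the linear involution
$$R_v(z):=2J_v(z)v-z.$$
As $U_v\cup-U_v$ is dense in $S$, the map $R_v$ is an isometry.

*A nonradial vector gives a sign condition.* Let $v$ be regular with $p=\xi(v)\ne v$. By Lemma 4.5 and (4.2), $p\in N(w)$ for all $w\in W$. Lemma 4.3, applied to the whole space, gives $\gamma'(\cdot\,;p)=1$ on $U_v$.

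A point $q\in\Gamma_v$ cannot then be smooth: both $q$ and $-q$ are limits of points of $U_v$, which would force $J_q(p)=1=-J_q(p)$. All smooth points of $S$ thus lie in $U_v\cup-U_v$, and
$$f(p)=\mathrm{sign}\,f(v)\in\{-1,1\}\qquad\forall f\in\mathcal J.\tag{4.5}$$

*First case: every regular vector is radial.* Choose a scalar product invariant under the compact group of linear isometries of $\gamma$. Each $R_v$ is then the orthogonal symmetry about the line $\mathbb Rv$. By density, the group contains the orthogonal symmetry about every line through $0$. It is therefore transitive on the Euclidean sphere, and $B$ is an ellipsoid.

*Second case: some regular vector is not radial.* By (4.5), the set
$$V:=\{p\in X:|f(p)|=1\ \ \forall f\in\mathcal J\}$$
is nonempty. It is invariant under linear isometries, and it is finite because $\mathcal J$ spans $X^*$. If $v$ is radial and $p\in V$, then $p+R_vp=\pm2v$. There are thus only finitely many radial vectors, and the nonradial regular vectors are dense in $S$.

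Suppose that $\mathcal J$ contains more than $n$ pairs $\pm f$. Taking a minimal dependent family of representatives and changing signs, we obtain a relation
$$c_1f_1+\dots+c_mf_m=0,\qquad m\ge3,\quad c_i>0,\quad f_i\in\mathcal J,$$
in which any $m-1$ of the forms are independent.

For each $i$, choose a nonradial regular $v$ with $f_j(v)<0$ for all $j\ne i$. Then $f_i(v)>0$. Evaluating the relation at $\xi(v)$ and using (4.5) gives $c_i=\sum_{j\ne i}c_j$. Summing over $i$ yields $m=2$, a contradiction. So $\mathcal J$ consists of a basis of $X^*$ and its negative, and $B$ is a parallelotope. □

## 5 The case of a parallelotope

### 5.1 Contractibility

**Theorem 5.1** *If $B$ is a parallelotope, then $WE(A^+,A^-)$ is contractible for every demand.*

*Proof* Choose coordinates in which $\gamma$ is the maximum norm. Define the Lipschitz function
$$t(x):=\tfrac12\min_{a,a'\in A^+}\big[\gamma(x-a)+\gamma(x-a')-\gamma(a-a')\big]\ge0,$$
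and let $Z=\{t=0\}$. If $x\in Z$ and the pair $a,a'$ attains the minimum, no point is strictly closer than $x$ to both $a$ and $a'$. Hence $Z\subset WE$.

The cubes $x+t(x)B$ and $a+(\gamma(x-a)-t(x))B$, for $a\in A^+$, have nonnegative radii and meet pairwise. Arguing in each coordinate, we see that their intersection is a nonempty box. Its center $r(x)$ depends continuously on $x$, since the endpoints of its sides are suprema and infima of uniformly Lipschitz functions. The triangle inequality forces
$$\gamma(x-r(x))=t(x),\qquad\gamma(r(x)-a)=\gamma(x-a)-t(x)\quad\forall a\in A^+.$$
So $t(r(x))=0$, and $r$ is a retraction of $X$ onto $Z$. In particular $Z$ is contractible.

It remains to prove that $[x,r(x)]\subset WE$ for $x\in WE$, since $Z$ is then a deformation retract of $WE$. Let $x'\in[x,r(x)]$ and $\lambda=\gamma(x-x')$. Then $\gamma(x'-a)=\gamma(x-a)-\lambda$ for all $a\in A^+$.

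Suppose that $y'$ strongly dominates $x'$. Put $y=y'+\lambda\sigma$, where $\sigma_i=\mathrm{sign}(y_i'-x_i')$. For $a\in A^+$,
$$\gamma(y-a)\le\gamma(y'-a)+\lambda<\gamma(x'-a)+\lambda=\gamma(x-a).$$
For $b\in A^-$, choose $i$ with $|y_i'-b_i|=\gamma(y'-b)$. This number exceeds $|x_i'-b_i|$, so $y_i'-b_i$ has sign $\sigma_i$. Therefore
$$\gamma(y-b)\ge\gamma(y'-b)+\lambda>\gamma(x'-b)+\lambda\ge\gamma(x-b).$$
Thus $y$ strongly dominates $x$, a contradiction. □

**Proposition 5.1** *If $B$ is a parallelotope, there is a demand made of two disjoint finite sets such that $0\notin E$ and $2S\subset SE$. Neither $E$ nor $SE$ is then contractible.*

*Proof* Use the maximum norm again. For $m\in\{10,11\}$, let $D_m$ consist of the points $\sigma me_i+\theta(m-1)e_n$ with $i<n$, $\sigma=\pm1$ and $\theta\in\{-1,0,1\}$. Take $A^+=D_{10}\cup\{e_n\}$ and $A^-=D_{11}$. If $\gamma(x)\le3$, the distance from $x$ to such a point is $m+g_{i\sigma\theta}(x)$, where
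$$g_{i\sigma0}(x)=-\sigma x_i,\qquad g_{i\sigma\theta}(x)=\max\{-\sigma x_i,\,-\theta x_n-1\}\quad(\theta=\pm1).$$
All these functions vanish at $0$ and at $e_n$. So $e_n$ strictly dominates $0$.

Suppose that $\gamma(x)=2$ and that $y$ dominates $x$. The points of $D_{10}$ force $y_i=x_i$ for $i<n$, and $|y_n|\le3$. The sets $D_{10}$ and $D_{11}$ together then give $g_{i\sigma\theta}(y)=g_{i\sigma\theta}(x)$ for all indices.

Choose $i,\sigma$ with $\sigma x_i=\max_{j<n}|x_j|$, and $\theta=\pm1$ with $-\theta x_n=|x_n|$. Since $\gamma(x)=2$, we have $-\theta x_n-1>-\sigma x_i$. The corresponding equality gives $y_n=x_n$. So $y=x$, a contradiction. □

*Proof of Theorem 2.1* If $B$ is neither an ellipsoid nor a parallelotope, Theorem 4.1 provides a regular $v$ with $N(v)=\{0\}$. By Theorem 3.1, statement (ii) fails for each of $WE$, $E$ and $SE$. For an ellipsoid the three sets are nonempty and convex. Parallelotopes are settled by Theorem 5.1 and Proposition 5.1. □

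### 5.2 Computing the weakly efficient set in the rectilinear plane

Let $\gamma$ be the $\ell_1$ norm of $\mathbb R^2$, and let the demand be finite. Put $\alpha=\min_{a\in A^+}a_1$ and $g_z(t)=z_1+\max\{z_2-t,0\}$. Define
$$I:=\{t\in\mathbb R:g_b(t)<g_a(t)\ \text{ for all }a\in A^+\text{ and all }b\in A^-\text{ with }b_1\ge\alpha\},$$
$$D(A^+,A^-):=(-\infty,\alpha)\times I.$$
Each function $g_a-g_b$ is continuous and monotone. So $I$ is an open interval, possibly empty or unbounded.

**Proposition 5.2** *Let $G$ be the group of the eight symmetries of $B$. For a finite demand in the rectilinear plane,*
$$WE(A^+,A^-)=\mathbb R^2\setminus\bigcup_{R\in G}R^{-1}D(RA^+,RA^-).$$
*This description can be computed with $O(|A^+|+|A^-|)$ arithmetic operations and comparisons.*

*Proof* Strong dominance is an open condition. By symmetry, it suffices to show that $x\in D(A^+,A^-)$ exactly when $x$ is strongly dominated by some $y=x+\delta$ with $\delta_1>\delta_2>0$.

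Parametrize these points $y$ by $\mu=x_1+(\delta_1-\delta_2)/2$ and $\nu=x_1+(\delta_1+\delta_2)/2$, subject to $x_1<\mu<\nu$. Let $c_i$ be the projection of $z_i-x_i$ onto $[0,\delta_i]$. Then
$$\gamma(z-x)-\gamma(z-y)=2(c_1+c_2)-\delta_1-\delta_2.$$
Since $(\delta_1+\delta_2)/2-c_2\in(0,\delta_1)$, replacing $c_1$ by $z_1-x_1$ does not change the sign of this expression. Its sign is therefore that of
$$\min\{z_1-\mu,\ g_z(x_2)-\nu\}.$$

If this is positive on $A^+$ and negative on $A^-$, then $x_1<\alpha$ and $x_2\in I$. Conversely, if $x_1<\alpha$ and $x_2\in I$, take $\mu=\alpha-2\varepsilon$ and $\nu=\min_ag_a(x_2)-\varepsilon$ with $\varepsilon>0$ small.

If no $b\in A^-$ has $b_1\ge\alpha$, then $I=\mathbb R$. Otherwise the maximum of $g_b$ over these points is the single function $g_{b^*}$, where $b_1^*=\max b_1$ and $b_1^*+b_2^*=\max(b_1+b_2)$. So $I$ is an intersection of $|A^+|$ intervals, each found in constant time. □

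## 6 Connectedness in the plane

*Proof of Theorem 2.2* By Theorem 2.1, only (ii) ⇒ (iii) remains. Assume (ii), and suppose that $B$ is neither an ellipse nor a parallelogram.

*Step 1: every exposed point $d$ of $B$ is fixed by a linear isometry other than the identity.* Choose $e$ with $\gamma(d+te)>1$ for all $t\neq0$, and call $t$ the height of $sd+te$. For each $s$, the function $t\mapsto\gamma(sd+te)$ decreases strictly for $t\le0$ and increases strictly for $t\ge0$.

Let $A^+\subset\mathbb Rd$ be finite with $0\in A^+$, and let $b=-\eta e$ with $\eta>0$. A point of height in $(-\eta,0)$ is strongly dominated by a small move along $e$. Since $WE(A^+,\{b\})$ is connected and contains $0$, all its points have nonnegative height.

Fix $x\in X$. A farthest point from $b$ in the compact set
$$\{y:\gamma(y-a)\le\gamma(x-a)\ \ \forall a\in A^+\}$$
is weakly efficient, and is at least as far from $b$ as $x$ is. Let $A^+$ increase to a dense subset of $\mathbb Rd$ while $\eta\to0$. In the limit we obtain a point $y$ of nonnegative height such that
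$$\gamma(y)=\gamma(x),\qquad\gamma(y+\lambda d)\le\gamma(x+\lambda d)\quad\forall\lambda\in\mathbb R.$$
Replacing $e$ by $-e$ gives the same statement with nonpositive height.

As $B$ is not a parallelogram, there is $x\in S$ of negative height such that neither $[x,d]$ nor $[x,-d]$ lies in $S$. Apply the two statements in succession. We get $y\in S$ of nonnegative height and $x'=\alpha x+\beta d\in S$, with $\alpha\ge0$, such that
$$\gamma(x'+\lambda d)\le\gamma(y+\lambda d)\le\gamma(x+\lambda d)\quad\forall\lambda\in\mathbb R.\tag{6.1}$$

Minimizing over $\lambda$ gives $\alpha\le1$. Suppose $\beta>0$, and put $\kappa=\gamma'(d;x)$, which is less than $1$ by (2.2). Letting $\lambda\to+\infty$ gives $0<\beta\le(1-\alpha)\kappa$. Then $\gamma(x')\le\alpha+\beta<1$, which is false. The case $\beta<0$ is excluded in the same way, using $-d$.

Hence $x'=x$, and equality holds in (6.1). The linear map fixing $d$ and sending $x$ to $y$ is the required isometry.

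*Step 2: $B$ is a polygon.* Choose a scalar product invariant under the linear isometries of $\gamma$. By Step 1, $B$ is symmetric about the line through $0$ and any exposed point. If there were infinitely many exposed points, the isometry group would be an infinite closed subgroup of $O(2)$, and $B$ would be an ellipse. Since $B$ is the closed convex hull of its exposed points (Rockafellar 1970, Theorem 18.7), it is a polygon with at least six vertices.

In orthonormal coordinates $(s,t)$ whose first axis passes through a vertex, the norm has the form $\max_j(k_js+l_j|t|)$ with all $l_j>0$. There is thus a constant $l>0$ such that, in each of these finitely many coordinate systems,
$$\gamma(s,t')-\gamma(s,t)\ge l(|t'|-|t|)\qquad\text{whenever }|t'|\ge|t|.\tag{6.2}$$

*Step 3: a disconnected example.* Fix one such system, and let $R(s,t)=(s,-t)$. The polygon has an edge $[u_1,u_2]$ in the half-plane $\{t<0\}$. Let $Q$ be the cone over this edge and $u=u_1+u_2$, with second coordinate $-t_0<0$. The boundary $\Lambda$ of $u+Q$ consists of the two rays $u+\mathbb R_+u_i$, and it lies in $\{t\le-t_0\}$.

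Take $a_1=(-m,0)$ and $b_0=(m,0)$, with $m$ so large that both lines $u+\mathbb Ru_i$ strictly separate these points. Given $x\in\Lambda$, move it a Euclidean distance $\varepsilon$, perpendicularly to a ray of $\Lambda$ containing it, towards the side of $a_1$. Let $y$ be the image of the resulting point under $R$.

We apply (6.2) to the vertex $u_i$, and use that $R$ fixes $a_1$ and $b_0$. For small $\varepsilon$, independent of $x$, this gives
$$\gamma(y-a_1)\le\gamma(x-a_1)-l\varepsilon,\qquad\gamma(y-b_0)\ge\gamma(x-b_0)+l\varepsilon.$$
For every point $a_2$ with second coordinate $t_0$, (6.2) also gives $\gamma(Rx-a_2)\le\gamma(x-a_2)-2lt_0$. We may therefore fix $\varepsilon$ so that $\gamma(y-a_2)<\gamma(x-a_2)$ for all such $a_2$ and all $x\in\Lambda$.

Now choose $b=(m,\eta)$ with $0<\eta<t_0$ and $2\gamma(b-b_0)<l\varepsilon$, and set
$$a_2=a_1+\frac{t_0}{\eta}(b-a_1).$$
For the demand $(\{a_1,a_2\},\{b\})$, every point of $\Lambda$ is strongly dominated.

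On the other hand, $b\in(a_1,a_2)$. For large $\lambda$, the function $\gamma(\lambda u-\cdot)$ is affine on $[a_1,a_2]$, because $\gamma$ is linear on $Q$. By convexity, a point strictly closer than $\lambda u$ to both $a_1$ and $a_2$ is also strictly closer to $b$. So $\lambda u$ is weakly efficient and interior to $u+Q$, whereas the weakly efficient point $a_1$ lies outside $u+Q$. This contradicts (ii). □

## 7 Conclusion

In finite dimension $n\ge2$ and without constraints, norms fall into three classes. For ellipsoids, all three efficient sets are convex. For parallelotopes, the weakly efficient set is always contractible, although the other two need not be. For every other norm, one finite demand makes all three sets noncontractible. In the plane, this last class also produces disconnected weakly efficient sets with a single repulsive point.

We have not determined whether connectedness alone characterizes ellipsoids and parallelotopes when $n\ge3$. Asymmetric gauges also remain to be classified, since the reduction to even vectors in Sect. 3 uses the symmetry of the unit ball.
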